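\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xm}{x_{\max}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}

\title{Regularized Q-Learning at the Exact Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Q-learning (RegQ) adds a ridge term of weight $\eta$ to Q-learning with linear function approximation. It is known to converge once $\eta$ is large enough to make the mean update a contraction. This paper determines how large $\eta$ has to be. Let $\eta_\star$ be the largest \emph{real} eigenvalue among the mean drift matrices of the greedy policies. For the nonnegative orthogonal features of the original analysis, we prove that RegQ converges to a unique solution for every reward if and only if $\eta>\eta_\star$. For arbitrary features, we prove the same equivalence after adding a penalty toward a cascade of moving averages of the iterates, which leaves the solution unchanged. Convergence holds almost surely under Markovian sampling, with mean-square error $O(1/k)$. The result applies even when the convex hull of the drift matrices contains a singular matrix, so that no choice of norm or preconditioner makes the RegQ update a contraction.
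\end{abstract}

\section{Introduction}

Q-learning \citep{watkins} can diverge when the Q-function is restricted to the span of a few features \citep{baird}, and the projected Bellman equation that it tries to solve need not have a solution \citep{defarias}. \citet{limlee24} addressed both difficulties with a ridge term of weight $\eta$. Their main theorem says that the resulting algorithm, RegQ, converges almost surely if $\eta$ exceeds the smaller of two explicit bounds. It assumes i.i.d.\ samples, nonnegative orthogonal features, and the existence of a solution.

Later work removed the restriction on the features and lowered the bound, first through diagonal dominance \citep{limlee25} and then through the joint spectral radius (JSR) \citep{leelim26}. The JSR condition holds exactly when the update matrices of all policies are contractions in a common norm, so a better choice of norm cannot weaken it. It is nevertheless only a sufficient condition. Since the ridge term biases the solution, one would like to know how much of it is needed.

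The goal of this paper is to answer that question. We identify a number $\eta_\star$ above which the regularized equation is always uniquely solvable, and at which uniqueness fails. A theorem asserting convergence to a unique solution for all rewards and all $\eta>\eta_0\ge0$ must therefore have $\eta_0\geq\eta_\star$, whatever the algorithm. We then prove such a theorem for the whole range $\eta>\eta_\star$. Our contributions are the following.
\begin{enumerate}
\item For nonnegative orthogonal features, unmodified RegQ converges to a unique solution for every reward if and only if $\eta>\eta_\star$.
\item For arbitrary features, RegQ can be unstable above $\eta_\star$. We introduce \emph{anchored RegQ}, a single time-scale variant with the same fixed points, and prove that it converges for every $\eta>\eta_\star$. Its isotropic form cannot achieve this guarantee for any $\eta\le\eta_\star$, however it is tuned.
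\item The convergence results hold along a single Markovian trajectory, without projection, with mean-square error $O(1/k)$. A restarted version needs no knowledge of the model and has error $k^{-1+o(1)}$.
\item The hypothesis of our theorem follows from the conditions cited above, and from the contraction conditions on projected value iteration used for target networks. Examples show that it is strictly weaker than all of them.
\end{enumerate}

\textbf{Related works}:

The closest results are those of \citet{limlee25} and \citet{leelim26}. With target networks, \citet{zhang21} combine regularization and projection. \citet{yang26} prove finite-time bounds, also under Markovian sampling, when the regularized projected Bellman operator is a sup-norm contraction. \citet{lee26} treats periodic and soft target updates through JSR conditions. Greedy-GQ \citep{maei} descends a nonconvex objective, and its guarantee concerns stationary points.

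Several of our ingredients are known. Eigenvalue and degree criteria for a piecewise linear map to be a homeomorphism are classical \citep{kojima,schramm}; Lemma~\ref{lem:inverse} applies them to the Bellman equation. Penalties toward a lagged parameter were used in reinforcement learning by \citet{piche}, \citet{asadi} and \citet{fellows}. In control they are called washout filters or selective frequency damping. There they are known to damp oscillatory instabilities, and to be obstructed by real unstable eigenvalues \citep{hassouneh,akervik}. For linear systems, a bank of geometrically spaced filters resembles a fractional derivative, whose stability region contains unstable complex eigenvalues \citep{matignon}. Our treatment of the noise combines the Poisson equation \citep{bmp} with an averaged noise sequence, as in \citet{chandak}. The main new step is Theorem~\ref{thm:ode}(A), which shows that a cascade of such filters stabilizes the nonlinear system \emph{globally}, under a condition on the real eigenvalues of the individual modes.

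\section{Preliminaries and Notations}

\subsection{Markov Decision Process}
Let $\gS$ and $\gA$ be finite sets of states and actions, $P(s'|s,a)$ a transition kernel, $r(s,a,s')$ a reward, and $\gamma\in(0,1)$ a discount factor. Write $R(s,a)$ for the expected reward. The Bellman operator
\[
(\gT Q)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a')
\]
is a $\gamma$-contraction in $\|\cdot\|_\infty$, with fixed point $Q^*$.

\subsection{Notations}
We follow the notation of \citet{limlee24}. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$. The matrix $X$ has rows $x(s,a)^\top$ with $x(s,a)\in\R^h$, and $\xm:=\max_{s,a}\|x(s,a)\|>0$. The diagonal matrix $D$ carries the sampling distribution $d(s,a)$, and $P$ is viewed as a $|\gS||\gA|\times|\gS|$ matrix. For a deterministic policy $\pi$, put $(\Pi^\pi Q)(s)=Q(s,\pi(s))$. When $\pi$ is greedy for $Q$ we write $\Pi_Q$. Finally,
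\[
C:=X^\top DX,\qquad A_\pi:=C-\gamma X^\top DP\Pi^\pi X,\qquad b:=X^\top DR .
\]

\subsection{Q-learning with linear function approximation}
Fix $\eta\ge0$. Given the sample $\xi_{k+1}=(s_k,a_k,s_k')$, let $x_k=x(s_k,a_k)$ and
\[
\delta_k=r(s_k,a_k,s_k')+\gamma\max_a x(s_k',a)^\top\theta_k-x_k^\top\theta_k .
\]
RegQ is the recursion $\theta_{k+1}=\theta_k+\alpha_k(x_k\delta_k-\eta\theta_k)$.

\begin{assumption}\label{ass:sample}
$(\xi_k)_{k\ge0}$ is an irreducible Markov chain on $\{(s,a,s'):P(s'|s,a)>0\}$ with stationary law $d(s,a)P(s'|s,a)$, where $d>0$.
\end{assumption}

\begin{assumption}\label{ass:step}
The step-sizes are deterministic and positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Unless the samples are i.i.d., also $\sum_k|\alpha_{k+1}-\alpha_k|<\infty$.
\end{assumption}

Assumption~\ref{ass:sample} is in force throughout. It covers i.i.d.\ sampling, and a trajectory of a fixed behavior policy whose state-action chain is irreducible. We make no standing assumption on the signs, orthogonality or rank of $X$.

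\subsection{Switching System}
The mean drift of RegQ is $b-F_\eta(\theta)$, where
\[
F_\eta(\theta):=(C+\eta I)\theta-\gamma X^\top DP\Pi_{X\theta}X\theta .
\]
This map equals $(A_\pi+\eta I)\theta$ on the closed convex cone
\[
K_\pi:=\{\theta: x(s,\pi(s))^\top\theta\ge x(s,a)^\top\theta\ \text{ for all }s,a\}.
\]
Let $\Theta_X$ be the set of policies for which $K_\pi$ has nonempty interior. The union of these cones is closed and dense, so it is $\R^h$. Hence $\Theta_X$ indexes the modes of the system.

\begin{lemma}\label{lem:segment}
Suppose that $\Psi:\R^h\to\R^h$ agrees with matrices $M_1,\dots,M_n$ on closed convex sets that cover $\R^h$. Then for all $u,v$ there is $M\in\operatorname{conv}\{M_i\}$ with $\Psi(u)-\Psi(v)=M(u-v)$.
\end{lemma}

To see this, cut the segment $[u,v]$ into finitely many subsegments, each contained in one of the sets, and add the increments of $\Psi$.

\section{Projected Bellman equation}

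\subsection{Regularized projected Bellman equation}
The regularized projected Bellman equation (RPBE) is
\begin{equation}\label{eq:rpbe}
F_\eta(\theta)=b .
\end{equation}
We denote its solution by $\theta^*_\eta$ when it is unique. The threshold studied in this paper is
\begin{equation}\label{eq:threshold}
\eta_\star:=\max\{\mu\in\R:\ \det(A_\pi+\mu I)=0\text{ for some }\pi\in\Theta_X\},
\end{equation}
with $\max\emptyset=-\infty$. It does not depend on the reward. It also ignores the nonreal eigenvalues of the modes, and involves no products or averages of different modes.

A slightly more general condition will let us cover target networks as well. For a symmetric matrix $G\succ0$, consider
\begin{equation}\label{eq:cond}
\det(A_\pi+\eta I+\tau G)\neq0\qquad\text{for all }\tau\ge0\text{ and }\pi\in\Theta_X .
\end{equation}
This condition is unchanged by rescaling $G$. When $G$ is a multiple of $I$, it says precisely that $\eta>\eta_\star$. Under (\ref{eq:cond}), define
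\[
\kappa:=\max_{\pi\in\Theta_X,\ \tau\in[0,1]}\|(A_\pi+\eta I+\tau G)^{-1}G\| .
\]

\begin{lemma}\label{lem:inverse}
Suppose that (\ref{eq:cond}) holds. For every $\tau\ge0$ the map $F_\eta+\tau G$ is a bijection of $\R^h$, whose inverse agrees with the matrices $(A_\pi+\eta I+\tau G)^{-1}$, $\pi\in\Theta_X$, on closed convex sets covering $\R^h$. In particular, the RPBE has exactly one solution for every reward, and for $\tau\in[0,1]$,
\begin{equation}\label{eq:invlip}
(F_\eta+\tau G)(\theta)-(F_\eta+\tau G)(\theta')=Gv\quad\Longrightarrow\quad\|\theta-\theta'\|\le\kappa\|v\| .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:fail}
For every $\pi\in\Theta_X$ there is a reward for which the RPBE has a solution in the interior of $K_\pi$. If $A_\pi+\eta I$ is singular, then the RPBE with this reward has infinitely many solutions.
\end{lemma}

The proofs are in Appendices~\ref{app:inverse} and~\ref{app:fail}. We next compare (\ref{eq:cond}) with the literature. The theorem of \citet{limlee24} assumes that $X$ has full column rank and that $\eta>\min\{S_1,S_2\}$, where
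\[
S_1=\gamma\|X^\top D\|_\infty\|X\|_\infty+\|C\|_\infty,\qquad
S_2=\lambda_{\max}(C)\Big(\max_{\pi,s,a}\frac{\gamma\,(d^\top P\Pi^\pi)(s,a)}{2d(s,a)}-\frac{2-\gamma}{2}\Big).
\]

\begin{lemma}\label{lem:compare}
Each of the following implies $\eta>\eta_\star$:
\begin{enumerate}
\item[(a)] $X$ has full column rank and $\eta>\min\{S_1,S_2\}$ \citep{limlee24};
\item[(b)] for each $\pi\in\Theta_X$, the matrix $A_\pi+\eta I$ is strictly row diagonally dominant with positive diagonal \citep{limlee25};
\item[(c)] for some $\alpha>0$, the JSR of the matrices $I-\alpha(A_\pi+\eta I)$ is less than one \citep{leelim26};
\item[(d)] $\eta>\gamma^2\xm^2/4$.
\end{enumerate}
If $C+\eta I\succ0$, then (\ref{eq:cond}) holds with $G=C+\eta I$ whenever
\begin{enumerate}
\item[(e)] for each $\pi\in\Theta_X$, the matrix $\gamma(C+\eta I)^{-1}X^\top DP\Pi^\pi X$ has spectral radius less than one.
\end{enumerate}
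\end{lemma}

The proof is in Appendix~\ref{app:compare}. The constant in (d) also appears in the analysis of TD-learning by \citet{gallici}. The matrices in (e) are the modes of projected value iteration, so (e) follows from the JSR condition that \citet{lee26} imposes on those modes. They have the same nonzero eigenvalues as $\gamma\Gamma_\eta P\Pi^\pi$, where $\Gamma_\eta=X(C+\eta I)^{-1}X^\top D$. Hence (e) also follows from the conditions $\gamma\|\Gamma_\eta\|_\infty<1$ and $\gamma\|\Gamma_\eta P\|_\infty<1$ of \citet{limlee24} and \citet{yang26}.

\subsection{Error analysis}
The error bound of \citet{limlee24} needs $\gamma\|\Gamma_\eta\|_\infty<1$. The next bound, proved in Appendix~\ref{app:error}, holds in the whole range considered here.

\begin{lemma}\label{lem:error}
Suppose that (\ref{eq:cond}) holds, and let $\chi=\max_{\pi\in\Theta_X}\|(A_\pi+\eta I)^{-1}\|$. For every $\theta\in\R^h$,
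\[
\|X\theta^*_\eta-Q^*\|_\infty\le\big(1+(1+\gamma)\chi\xm^2\big)\|X\theta-Q^*\|_\infty+\eta\chi\xm\|\theta\| .
\]
\end{lemma}

In particular, if $\eta_\star<0$ and $Q^*$ lies in the range of $X$, then the choice $\eta=0$ recovers $Q^*$ exactly.

\section{Algorithm}

A large ridge weight makes the recursion stable, but it also moves the solution. Anchored RegQ applies a large penalty and centers it at the mean of $m$ auxiliary vectors $y^1,\dots,y^m\in\R^h$, called anchors. Each anchor is a moving average of the previous one, starting from $y^0:=\theta$:
\begin{equation}\label{eq:alg}
\begin{aligned}
\theta_{k+1}&=\theta_k+\alpha_k\Big(x_k\delta_k-\eta\theta_k-(g_0I+g_1x_kx_k^\top)\Big(\theta_k-\frac1m\sum_{j=1}^m y^j_k\Big)\Big),\\
y^j_{k+1}&=y^j_k+\alpha_k\varepsilon_j\,(y^{j-1}_k-y^j_k),\qquad j=1,\dots,m .
\end{aligned}
\end{equation}
Here $g_0,g_1\ge0$ and $\varepsilon_j>0$ are constants. For $m=0$ the penalty is omitted, and (\ref{eq:alg}) is RegQ. We call the scheme \emph{isotropic} if $g_1=0$. The anchors cost $O(mh)$ operations per step, and all step-sizes are fixed multiples of one sequence.

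The mean penalty matrix is $G=g_0I+g_1C$. We choose the parameters so that
\begin{equation}\label{eq:design}
0<\nu\le\lambda_{\min}(G)-\frac{\gamma^2\xm^2}{4},\qquad \varepsilon_j=\nu\,4^{-j},\qquad m\ge8\kappa .
\end{equation}
The basic choice is $G=\xm^2I$ and $\nu=\frac34\xm^2$. For case (e) of Lemma~\ref{lem:compare}, take $G$ to be a large multiple of $C+\eta I$.

The scheme can be read as a continuation method. With all anchors frozen, $\theta$ solves an equation for $F_\eta+G$, which is strongly monotone. Releasing the anchors one at a time, fastest first, lowers the effective penalty from $G$ to $0$ in steps of $G/m$. By (\ref{eq:invlip}), each release is a fixed-point problem with contraction factor $\kappa/m\le1/8$. Thus only invertibility along the path $F_\eta+\tau G$ is needed. The next section shows that all these problems can be solved simultaneously, with a ratio of $4$ between successive rates.

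\section{Convergence Analysis}

Write $z=(y^0,\dots,y^m)$, and write (\ref{eq:alg}) as $z_{k+1}=z_k+\alpha_kH(z_k,\xi_{k+1})$. The maps $H(\cdot,\xi)$ have a common Lipschitz constant $L_H$ that does not depend on the reward. The associated O.D.E.\ is
\begin{equation}\label{eq:ode}
\dot y^0=b-F_\eta(y^0)-G\Big(y^0-\frac1m\sum_{j=1}^my^j\Big),\qquad \dot y^j=\varepsilon_j(y^{j-1}-y^j).
\end{equation}
Its equilibria are the points $(\theta,\dots,\theta)$ with $F_\eta(\theta)=b$, so the anchors add no bias.

\begin{theorem}\label{thm:ode}
Suppose that one of the following holds.
\begin{enumerate}
\item[(A)] Conditions (\ref{eq:cond}) and (\ref{eq:design}) hold. Put $\lambda=\nu4^{-m}/6$.
\item[(B)] $m=0$, $X$ is nonnegative with orthogonal columns, and $\eta>\eta_\star$. Put $\lambda=1/\|F_\eta^{-1}(\one)\|_\infty$.
\item[(C)] $m=0$, and for some $\alpha>0$ the matrices $I-\alpha(A_\pi+\eta I)$, $\pi\in\Theta_X$, have norm at most $\rho<1$ in a common induced norm. Put $\lambda=(1-\rho)/\alpha$.
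\end{enumerate}
Then the RPBE has a unique solution. With $z^*=(\theta^*_\eta,\dots,\theta^*_\eta)$, there is a Lipschitz function $V$ such that
\[
V(z^*)=0,\qquad V(z)\ge\|z-z^*\|,\qquad V(z_t)\le e^{-\lambda t}V(z_0)
\]
for all $z$ and all solutions $z_t$ of (\ref{eq:ode}). In case (A), $V$ is $(m+1)2^{m+1}$-Lipschitz.
\end{theorem}

The proof is in Appendix~\ref{app:ode}. Case (C) is the contraction regime of \citet{limlee25} and \citet{leelim26}. We include it because (B) reduces to it, and because the next theorem then covers it under Markovian sampling.

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{ass:sample} and~\ref{ass:step} hold, together with one of (A), (B), (C). For every reward the RPBE has a unique solution $\theta^*_\eta$, and from every initial point the iterates (\ref{eq:alg}) satisfy $\theta_k\to\theta^*_\eta$ with probability one. If $\alpha_k=\bar\alpha/(k+k_0)$ with $\bar\alpha>1/\lambda$ and $k_0\ge1$, then
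\[
\E\|\theta_k-\theta^*_\eta\|^2=O(1/k).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The following converse, proved in Appendix~\ref{app:converse}, concerns the stochastic recursion itself and needs no nondegeneracy of the noise.

\begin{theorem}\label{thm:converse}
Let $0\le\eta<\eta_\star$. There is a reward for which the RPBE has a solution $\theta^\circ$ with the following property. Consider any isotropic scheme (\ref{eq:alg}), with arbitrary $m\ge0$, $g_0\ge0$ and $\varepsilon_j>0$. Under Assumptions~\ref{ass:sample} and~\ref{ass:step}, if $\alpha_kL_H<1$ for all $k$, then
\[
\mathbb P(\theta_k\to\theta^\circ)=0\qquad\text{for Lebesgue-almost every }z_0 .
\]
\end{theorem}

Say that a scheme \emph{solves the RPBE} if, for every reward, the RPBE has exactly one solution and $\theta_k$ converges to it almost surely, for every initial point and all step-sizes satisfying Assumption~\ref{ass:step}.

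\begin{corollary}[Exact threshold]\label{cor:iff}
For $\eta\ge0$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\eta>\eta_\star$;
\item[(ii)] for every reward and every weight $\eta'\ge\eta$, the RPBE with weight $\eta'$ has exactly one solution;
\item[(iii)] some isotropic scheme (\ref{eq:alg}) solves the RPBE.
\end{enumerate}
If $X$ is nonnegative with orthogonal columns, they are also equivalent to:
\begin{enumerate}
\item[(iv)] RegQ solves the RPBE.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:inverse} and Theorem~\ref{thm:main} show that (i) implies the other statements. Suppose $\eta\le\eta_\star$. Lemma~\ref{lem:fail}, applied with weight $\eta_\star$, rules out (ii). It also rules out (iii) and (iv) if $\eta=\eta_\star$, and Theorem~\ref{thm:converse} does so if $\eta<\eta_\star$.
\end{proof}

The rule (\ref{eq:design}) needs an upper bound on $\kappa$. Restarts remove this requirement, as shown in Appendix~\ref{app:main}.

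\begin{corollary}\label{cor:restart}
Let $\eta>\eta_\star$. In epoch $n=1,2,\dots$, run (\ref{eq:alg}) from $z=0$ on the next $2^n$ samples, with
\[
m=\lceil\sqrt n\,\rceil,\qquad g_0=\xm^2,\qquad g_1=0,\qquad\varepsilon_j=\tfrac34\xm^24^{-j},\qquad\alpha_k\equiv n^24^m2^{-n}.
\]
After $k$ samples, let $\hat\theta_k$ be the final iterate of the last completed epoch. Then $\hat\theta_k\to\theta^*_\eta$ with probability one, and
\[
\E\|\hat\theta_k-\theta^*_\eta\|^2\le k^{-1}e^{O(\sqrt{\log k})}\qquad\text{as }k\to\infty .
\]
The procedure stores $O(h\sqrt{\log k})$ numbers.
\end{corollary}

\section{Examples}

\paragraph{Unmodified RegQ.}
\citet{limlee24} consider two states and one action, with $X=(1,2)^\top$, $d=(0.01,0.99)$, uniform transitions and $\gamma=0.99$. There $S_1\approx7.9$ and $S_2\approx196$, whereas
\[
\eta_\star=0.99\cdot1.99\cdot1.5-3.97\approx-1.01 .
\]
No regularization is needed. In general, for nonnegative orthogonal features, $\eta>\eta_\star$ holds if and only if the linear inequalities
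\begin{equation}\label{eq:lp}
p\ge0,\qquad v(s)\ge x(s,a)^\top p\ \text{ for all }s,a,\qquad (C+\eta I)p-\gamma X^\top DPv\ge\one
\end{equation}
have a solution $(p,v)$; see Appendix~\ref{app:ode}.

\paragraph{Anchors are needed for general features.}
Take four states and one action, with features $(1,0)$, $(0,1)$, $(2,2)$, $(-2,2)$ and deterministic transitions $1\leftrightarrow3$, $2\leftrightarrow4$. Sample i.i.d.\ from $d=(19,19,1,1)/40$, and let $\gamma=0.9$. Then
\[
C=0.675\,I,\qquad A_\pi=\begin{bmatrix}-0.225&-0.81\\0.81&-0.225\end{bmatrix}.
\]
The O.D.E.\ of RegQ is unstable for $\eta<0.225$. Regularized projected value iteration has spectral radius $|0.9+0.81i|/(0.675+\eta)$, so it is unstable for $\eta\le0.53$.

Let $R=(I-\gamma P)X\theta^\circ$ with $\theta^\circ\ne0$, so that $Q^*=X\theta^\circ$. For every $\eta\ge0.225$,
\[
\frac{\|\theta^*_\eta-\theta^\circ\|}{\|\theta^\circ\|}=\frac{\eta}{\sqrt{(\eta-0.225)^2+0.81^2}}\ge\frac5{18}.
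\]
Both methods therefore pay a relative bias above $27\%$ for stability. But $\eta_\star=-\infty$, so anchored RegQ with $\eta=0$ converges to $\theta^\circ$.

\paragraph{No contraction argument applies to the RegQ update.}
Take $h=2$, three actions and $\gamma=0.9$. There are four entry states, whose features are $e_1,-e_1,e_2,-e_2$ regardless of the action. The entry state with feature $e_1$ leads to a middle state whose three actions have features $12e_2,-12e_2,0$. The one with feature $-e_1$ leads to a middle state with features $12e_2,-12e_2,4e_1$. Two more middle states are defined by exchanging $e_1$ and $e_2$. All middle states lead to an absorbing state with zero features.

Sample i.i.d.\ with $d$ proportional to $370/3$ on each pair at an entry state, and to $1$ on every other pair. Let $Z$ be the total weight. Then $ZC=(740+592)I=1332I$, and also $4\gamma\cdot370=1332$. With $c_0=1332/Z$, we obtain
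\[
F_0(\theta)=c_0\begin{bmatrix}\theta_1+(\theta_1-3|\theta_2|)_+\\ \theta_2+(\theta_2-3|\theta_1|)_+\end{bmatrix}.
\]
The modes are
\[
c_0I,\qquad c_0\begin{bmatrix}2&\pm3\\0&1\end{bmatrix},\qquad c_0\begin{bmatrix}1&0\\\pm3&2\end{bmatrix}.
\]
Hence $\eta_\star=-c_0<0$, and Theorem~\ref{thm:main} applies with $\eta=0$. On the other hand, the average $\bar A$ of the two modes with plus signs is singular. For any matrix $M$, the matrix $I-M\bar A$ fixes a nonzero vector, so the matrices $I-MA_\pi$ are not contractions in any common norm. Their JSR is therefore at least one \citep{rota}, for every preconditioner $M$.

\section{Conclusion}

The regularization needed in linear Q-learning is governed by the largest real eigenvalue of the greedy modes. RegQ reaches this threshold for nonnegative orthogonal features, and anchored RegQ reaches it for all features.

The results have three limitations. The rate $\lambda=\nu4^{-m}/6$ is exponentially small in $\kappa$, so the constant in the $O(1/k)$ bound can be very large; we do not know whether a polynomial dependence is possible throughout the range $\eta>\eta_\star$. The converse concerns isotropic schemes, and some weights below $\eta_\star$ may still satisfy (\ref{eq:cond}) for another $G$. Finally, the behavior policy is fixed.

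\appendix
\section{Appendix}

\subsection{O.D.E. analysis}\label{app:sa}

The following lemma passes from the O.D.E.\ to the recursion. We prove it in full because our Lyapunov function is neither smooth nor convex in general, and because Corollary~\ref{cor:restart} needs control of the constants.

\begin{lemma}\label{lem:sa}
Let $(\xi_k)$ be a finite irreducible Markov chain with stationary law $\varpi$, and let $z_{k+1}=z_k+\alpha_kH(z_k,\xi_{k+1})$ with $z_0$ deterministic. Let $\varphi_t$ be the flow of $f=\sum_\xi\varpi(\xi)H(\cdot,\xi)$. Suppose that $L\ge1$ and $\lambda\in[1/L,L]$, that $V$ and all $H(\cdot,\xi)$ are $L$-Lipschitz, and that
\[
\|H(z^*,\xi)\|\le L,\qquad V(z^*)=0,\qquad V(z)\ge\|z-z^*\|,\qquad V(\varphi_t(z))\le e^{-\lambda t}V(z).
\]
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:step}, $z_k\to z^*$ almost surely.
\item[(b)] If $\alpha_k=\bar\alpha/(k+k_0)$ with $\bar\alpha\lambda>1$, then $\E\|z_k-z^*\|^2=O(1/k)$.
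\item[(c)] There is a number $c$, bounded by a polynomial in $L$ that depends only on the transition matrix of the chain, such that for $\alpha_k\equiv\alpha\le1/c$,
\[
\E\|z_k-z^*\|^2\le c\,e^{-\lambda\alpha k/2}(1+\|z_0-z^*\|^2)+c\,\alpha .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $z^*=0$; the hypotheses give $f(0)=0$. The letter $c$ denotes numbers of the kind described in (c), which may change from line to line. Let $\gF_k=\sigma(\xi_0,\dots,\xi_k)$. Put $\beta_k=\alpha_k^2$ in the i.i.d.\ case, and $\beta_k=\alpha_k^2+|\alpha_{k+1}-\alpha_k|$ otherwise. We work from an index $k_1$ beyond which $\alpha_k\le1/c$ for a sufficiently large $c$. In part (c), $k_1=0$. In every case $z_{k_1}$ is bounded.

\emph{Step 1: the Markovian noise.} Let $\mathcal P$ be the transition matrix of the chain, and set
\[
\hat g(z,\cdot)=(I-\mathcal P+\one\varpi^\top)^{-1}\big(H(z,\cdot)-f(z)\big),\qquad g(z,\cdot)=\mathcal P\hat g(z,\cdot).
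\]
Then $\hat g-g=H-f$. Both $\hat g$ and $g$ are $c$-Lipschitz in $z$ and bounded by $c(1+\|z\|)$, and $g=0$ in the i.i.d.\ case. We have
\begin{equation}\label{eq:poisson}
H(z_k,\xi_{k+1})-f(z_k)=M_{k+1}+g(z_k,\xi_k)-g(z_k,\xi_{k+1}),
\end{equation}
where $M_{k+1}=\hat g(z_k,\xi_{k+1})-g(z_k,\xi_k)$ has conditional mean zero given $\gF_k$.

Define the $\gF_k$-adapted sequences
\[
W_{k_1}=0,\qquad W_{k+1}=(1-\lambda\alpha_k)W_k+\alpha_kM_{k+1},\qquad u_k=z_k+\alpha_kg(z_k,\xi_k)-W_k .
\]
By (\ref{eq:poisson}),
\[
u_{k+1}=u_k+\alpha_kf(z_k)+\lambda\alpha_kW_k+\zeta_k,\qquad \zeta_k:=\alpha_{k+1}g(z_{k+1},\xi_{k+1})-\alpha_kg(z_k,\xi_{k+1}).
\]
Since $\|z_{k+1}-z_k\|\le L\alpha_k(1+\|z_k\|)$, we have $\|\zeta_k\|\le c\beta_k(1+\|z_k\|)$. Also, as $\alpha_k$ is small,
\begin{equation}\label{eq:zu}
\|z_k-u_k\|\le\|W_k\|+c\alpha_k(1+\|z_k\|),\qquad\|z_k\|\le2V(u_k)+2\|W_k\|+c\alpha_k .
\end{equation}

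\emph{Step 2: a drift inequality.} For $\alpha L\le1$, the Euler error satisfies $\|\varphi_\alpha(u)-u-\alpha f(u)\|\le c\alpha^2\|u\|$. Comparing $u_{k+1}$ with $\varphi_{\alpha_k}(u_k)$ and using (\ref{eq:zu}) gives
\[
V(u_{k+1})\le(1-\lambda\alpha_k)V(u_k)+2L^2\alpha_k\|W_k\|+c\beta_k\big(1+V(u_k)+\|W_k\|\big).
\]
Let $B=4L^4/\lambda^2\ge1$ and $U_k=V(u_k)^2+B\|W_k\|^2$. The first two terms on the right form a convex combination of $V(u_k)$ and $\sqrt B\|W_k\|$. Squaring therefore gives
\[
V(u_{k+1})^2\le(1-\lambda\alpha_k)V(u_k)^2+\lambda\alpha_kB\|W_k\|^2+c\beta_k(1+U_k).
\]
Because $M_{k+1}$ is centered,
\[
\E[\|W_{k+1}\|^2\mid\gF_k]\le(1-2\lambda\alpha_k)\|W_k\|^2+c\beta_k(1+U_k).
\]
Adding $B$ times this inequality to the previous one, we obtain
\begin{equation}\label{eq:drift}
\E[U_{k+1}\mid\gF_k]\le(1-\lambda\alpha_k)U_k+c\beta_k(1+U_k).
\end{equation}

\emph{Step 3: conclusion.} By (\ref{eq:zu}), $\|z_k\|^2\le c(U_k+\alpha_k^2)$.

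In (a), $\sum\beta_k<\infty$. The almost-supermartingale theorem of \citet{rs}, applied to (\ref{eq:drift}), shows that almost surely $U_k$ converges and $\sum\alpha_kU_k<\infty$. Hence $U_k\to0$.

In (b), fix $\mu\in(1,\bar\alpha\lambda)$. For large $k$ we have $\E U_{k+1}\le(1-\mu/k)\E U_k+O(k^{-2})$, and induction gives $\E U_k=O(1/k)$.

In (c), we may assume $c\alpha\le\lambda/2$ for the constant in (\ref{eq:drift}). Iterating gives $\E U_k\le e^{-\lambda\alpha k/2}\E U_0+2c\alpha/\lambda$, and $U_0\le c(1+\|z_0\|^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inverse}}\label{app:inverse}

We use the standard properties of the Brouwer degree. Fix $\tau\ge0$ and write $F=F_\eta+\tau G$. For $\mu\in[0,1]$ and $\pi\in\Theta_X$, the map $(1-\mu)F+\mu G$ agrees on $K_\pi$ with the matrix $(1-\mu)(A_\pi+\eta I+\tau G)+\mu G$. By (\ref{eq:cond}), all these matrices are nonsingular. Their determinants are positive, by continuity and because $\det G>0$. By compactness there is $\sigma>0$ with
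\[
\|(1-\mu)F(\theta)+\mu G\theta\|\ge\sigma\|\theta\|\qquad\text{for all }\theta\text{ and all }\mu\in[0,1].
\]
Fix $w\in\R^h$, and let $\mathcal B$ be an open ball around $0$ of radius greater than $\|w\|/\sigma$. Homotopy invariance gives $\deg(F,\mathcal B,w)=\deg(G,\mathcal B,w)=1$, so $w$ has a preimage.

Each cone contains at most one preimage, so there are finitely many, say $\theta_1,\dots,\theta_n$. They all lie in $\mathcal B$. For small disjoint balls $\mathcal B_i$ around them, $\sum_i\deg(F,\mathcal B_i,w)=1$. We show that each summand is at least one, which forces $n=1$.

The set $N=\bigcup_{\pi\in\Theta_X}F(\partial K_\pi)$ is Lebesgue-null. Every neighborhood of $\theta_i$ meets the interior of some $K_\pi$, where $F$ is linear and invertible. So there are points $w'\in F(\mathcal B_i)\setminus N$ arbitrarily close to $w$. Each preimage of such a $w'$ is interior to a cone, and $F$ has positive Jacobian determinant there. For $w'$ close enough to $w$,
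\[
\deg(F,\mathcal B_i,w)=\deg(F,\mathcal B_i,w')=\#\big(F^{-1}(w')\cap\mathcal B_i\big)\ge1 .
\]
Thus $F$ is a bijection. Its inverse equals $(A_\pi+\eta I+\tau G)^{-1}$ on the closed convex set $F(K_\pi)$, and these sets cover $\R^h$. Lemma~\ref{lem:segment}, applied to $F^{-1}$, gives (\ref{eq:invlip}). \qed

\subsection{Proof of Lemma~\ref{lem:fail}}\label{app:fail}

The cone $K_\pi$ is invariant under translation by $\ker X$. Its interior therefore contains a point $\theta^\circ\in\operatorname{range}(X^\top)$. Then $F_\eta(\theta^\circ)\in\operatorname{range}(X^\top)=\operatorname{range}(X^\top D)$, so we can choose $R$ with $X^\top DR=F_\eta(\theta^\circ)$. If $(A_\pi+\eta I)v=0$ with $v\ne0$, then $\theta^\circ+\mu v$ is also a solution for all small $\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

For (a)--(d), it suffices to show that every real eigenvalue of $A_\pi+\eta I$ is positive, for each $\pi\in\Theta_X$.

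(a) If $\eta>S_1$, use $\|A_\pi\|_\infty\le S_1$. If $\eta>S_2$, then \citet[Appendix~A.3]{limlee24} show that the quadratic form of $D\big((1+\eta/\lambda_{\max}(C))I-\gamma P\Pi^\pi\big)$ is positive definite. Since $X$ has full column rank, so is that of $A_\pi+\eta C/\lambda_{\max}(C)$, and hence that of $A_\pi+\eta I$.

(b) This follows from Gerschgorin's theorem.

(c) A real eigenvalue $\mu\le0$ would give $I-\alpha(A_\pi+\eta I)$ the eigenvalue $1-\alpha\mu\ge1$.

(d) For any $v$, write $\ell=x(s,a)^\top v$ with $(s,a)\sim d$. Then
\begin{equation}\label{eq:mono}
v^\top A_\pi v\ \ge\ \E\big[\ell^2-\gamma|\ell|\,\xm\|v\|\big]\ \ge\ -\tfrac14\gamma^2\xm^2\|v\|^2 .
\end{equation}

(e) Let $N_\pi$ be the matrix in the statement and $G=C+\eta I$. Then $A_\pi+\eta I+\tau G=G\big((1+\tau)I-N_\pi\big)$, which is nonsingular for $\tau\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:error}}\label{app:error}

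Lemmas~\ref{lem:segment} and~\ref{lem:inverse} give $\|\theta^*_\eta-\theta\|\le\chi\|b-F_\eta(\theta)\|$. We have $b-F_\eta(\theta)=X^\top D(\gT X\theta-X\theta)-\eta\theta$, and $\|\gT X\theta-X\theta\|_\infty\le(1+\gamma)\|X\theta-Q^*\|_\infty$. Therefore
\[
\|\theta^*_\eta-\theta\|\le\chi\big((1+\gamma)\xm\|X\theta-Q^*\|_\infty+\eta\|\theta\|\big).
\]
Substitute this into $\|X\theta^*_\eta-Q^*\|_\infty\le\xm\|\theta^*_\eta-\theta\|+\|X\theta-Q^*\|_\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:ode}}\label{app:ode}

\paragraph{Case (A).} Existence and uniqueness of $\theta^*_\eta$ follow from Lemma~\ref{lem:inverse}.

\emph{Step 1: partial equilibria.} For $j=0,\dots,m$, let $\tau_j=(m-j)/m$. By Lemma~\ref{lem:inverse}, the equation
\[
(F_\eta+\tau_jG)(\Phi_j)=b+\frac1mG\sum_{i>j}y^i
\]
defines a unique point $\Phi_j=\Phi_j(z)$. It is the common equilibrium value of $y^0,\dots,y^j$ when the slower anchors are frozen. Note that $\Phi_m=\theta^*_\eta$. Put $w_j=y^j-\Phi_j$.

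Since $\kappa/m\le1/8$, (\ref{eq:invlip}) gives
\begin{equation}\label{eq:philip}
\|\Phi_j(z)-\Phi_j(\tilde z)\|\le\frac18\sum_{i>j}\|y^i-\tilde y^i\| .
\end{equation}
For $j\ge1$ we have $\tau_{j-1}=\tau_j+1/m$, so
\[
(F_\eta+\tau_{j-1}G)(\Phi_{j-1})-(F_\eta+\tau_{j-1}G)(\Phi_j)=\frac1mGy^j-\frac1mG\Phi_j=\frac1mGw_j .
\]
A second use of (\ref{eq:invlip}) gives
\begin{equation}\label{eq:phistep}
\|\Phi_{j-1}-\Phi_j\|\le\tfrac18\|w_j\| .
\end{equation}

\emph{Step 2: the Lyapunov function.} Define
\[
V_0(z)=\max_{0\le j\le m}2^{-j}\|w_j\|,\qquad V=\sqrt{m+1}\;2^{m+1}V_0 .
\]
At $z^*$ every $\Phi_j$ equals $\theta^*_\eta$, so $V(z^*)=0$. By (\ref{eq:philip}), $V_0$ is $\sqrt{m+1}$-Lipschitz, which gives the stated Lipschitz constant of $V$. The identity $y^j-\theta^*_\eta=w_j+\sum_{i>j}(\Phi_{i-1}-\Phi_i)$ and (\ref{eq:phistep}) give
\[
\|y^j-\theta^*_\eta\|\le\big(2^j+\tfrac18\,2^{m+1}\big)V_0\le2^{m+1}V_0 .
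\]
Hence $V(z)\ge\|z-z^*\|$.

\emph{Step 3: the partial equilibria move slowly.} Along a solution of (\ref{eq:ode}), the functions $\Phi_j$, $\|w_j\|$ and $V_0$ are locally Lipschitz in time. They are therefore all differentiable at almost every time; fix such a time. For $j\ge1$,
\begin{equation}\label{eq:anchor}
\dot y^j=\varepsilon_j(-w_j+q_j),\qquad q_j:=w_{j-1}+\Phi_{j-1}-\Phi_j,\qquad\|q_j\|\le\big(\tfrac12+\tfrac18\big)2^jV_0 .
\end{equation}
Since $\varepsilon_j2^j=\nu2^{-j}$, this gives $\|\dot y^j\|\le\frac{13}8\nu2^{-j}V_0$. Put $\varepsilon_0=\nu$. By (\ref{eq:philip}), for every $j\ge0$,
\begin{equation}\label{eq:phidot}
\|\dot\Phi_j\|\le\frac18\sum_{i>j}\frac{13}8\,\nu2^{-i}V_0\le\frac{13}{64}\,\varepsilon_j2^jV_0 .
\end{equation}

\emph{Step 4: decay.} If $V_0=0$, then $\dot V_0=0$. Otherwise let $j$ attain the maximum in $V_0$. The nonnegative function $V_0-2^{-j}\|w_j\|$ vanishes at the current time, so its derivative vanishes too. Thus
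\[
\dot V_0=2^{-j}\,\frac{w_j^\top(\dot y^j-\dot\Phi_j)}{\|w_j\|}.
\]
If $j\ge1$, then (\ref{eq:anchor}) and (\ref{eq:phidot}) give
\[
\dot V_0\le\varepsilon_j\Big(-1+\frac58+\frac{13}{64}\Big)V_0=-\frac{11}{64}\,\varepsilon_jV_0 .
\]
If $j=0$, then $\dot y^0=(F_\eta+G)(\Phi_0)-(F_\eta+G)(y^0)$. Lemma~\ref{lem:segment}, (\ref{eq:mono}) and (\ref{eq:design}) give $w_0^\top\dot y^0\le-\nu\|w_0\|^2$. With (\ref{eq:phidot}), this yields $\dot V_0\le-\frac{51}{64}\nu V_0$.

In all cases $\dot V_0\le-\frac16\varepsilon_mV_0=-\lambda V_0$ almost everywhere, which proves the claim.

\paragraph{Case (C).} Let $|\cdot|$ be the vector norm in question. By Lemma~\ref{lem:segment}, the map $\Psi(\theta)=\theta+\alpha(b-F_\eta(\theta))$ is a $\rho$-contraction for $|\cdot|$. So it has a unique fixed point $\theta^*_\eta$. The O.D.E.\ reads $\dot\theta=(\Psi(\theta)-\theta)/\alpha$, and variation of constants gives
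\[
e^{t/\alpha}|\theta_t-\theta^*_\eta|\le|\theta_0-\theta^*_\eta|+\frac\rho\alpha\int_0^te^{t'/\alpha}|\theta_{t'}-\theta^*_\eta|\,dt' .
\]
By Gronwall's inequality, a multiple of $|\theta-\theta^*_\eta|$ serves as $V$.

\paragraph{Case (B).} Nonnegative orthogonal columns have disjoint supports, so $C$ is diagonal. By Lemma~\ref{lem:inverse} with $G=I$, the vector $p_\tau=F_{\eta+\tau}^{-1}(\one)$ is defined for all $\tau\ge0$. It is continuous in $\tau$, by the identity $F_{\eta+\tau}(p_\tau)-F_{\eta+\tau}(p_{\tau'})=(\tau'-\tau)p_{\tau'}$ and Lemma~\ref{lem:segment} applied to $F_{\eta+\tau}^{-1}$. Each $p_\tau$ equals $(A_\pi+(\eta+\tau)I)^{-1}\one$ for some $\pi\in\Theta_X$, so $\tau p_\tau\to\one$ as $\tau\to\infty$.

We claim that $p:=p_0$ has positive entries. If not, there is a largest $\tau$ for which $p_\tau$ has a nonpositive entry. By continuity, $p_\tau\ge0$ and $(p_\tau)_i=0$ for some $i$. Since $C$ is diagonal and $X\ge0$,
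\[
1=[F_{\eta+\tau}(p_\tau)]_i=-\gamma[X^\top DP\Pi_{Xp_\tau}Xp_\tau]_i\le0,
\]
a contradiction.

For every policy, $\Pi^\pi Xp\le\Pi_{Xp}Xp$, and hence $(A_\pi+\eta I)p\ge F_\eta(p)=\one$. For small $\alpha>0$, the matrix $I-\alpha(A_\pi+\eta I)$ is entrywise nonnegative and maps $p$ to a vector at most $p-\alpha\one$. Its operator norm for $|v|=\max_i|v_i|/p_i$ is therefore at most $1-\alpha/\|p\|_\infty$. Case (C) now applies with $\lambda=1/\|p\|_\infty$. \qed

\medskip
This argument also proves the criterion (\ref{eq:lp}). If $\eta>\eta_\star$, then $(p,\Pi_{Xp}Xp)$ is feasible. Conversely, a feasible pair has $v\ge0$, hence $p>0$, and it satisfies $(A_\pi+\eta I)p\ge\one$ for every $\pi$. The preceding paragraph and Lemma~\ref{lem:compare}(c) then give $\eta>\eta_\star$.

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:restart}}\label{app:main}

By Assumption~\ref{ass:sample}, the stationary mean of $H(\cdot,\xi)$ is the vector field in (\ref{eq:ode}). Theorem~\ref{thm:ode} supplies $V$ and $\lambda$, and the remaining hypotheses of Lemma~\ref{lem:sa} hold for $L$ large enough. Parts (a) and (b) of that lemma prove Theorem~\ref{thm:main}.

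For the corollary, take $G=\xm^2I$ and $\nu=\frac34\xm^2$. Then $\kappa$ does not depend on $n$, so (\ref{eq:design}) holds in all sufficiently late epochs. The Lipschitz constant of $H$ and the values $\|H(z^*,\xi)\|$ are bounded uniformly in $m$. Moreover, $V$ is $(m+1)2^{m+1}$-Lipschitz, $1/\lambda=6\cdot4^m/\nu$, and $\|z^*\|^2=(m+1)\|\theta^*_\eta\|^2$.

Thus the constant in Lemma~\ref{lem:sa}(c) is $c=e^{O(\sqrt n)}$, whatever the state of the chain at the start of the epoch. For large $n$, the step-size $\alpha=n^24^m2^{-n}$ is at most $1/c$, and $\lambda\alpha2^n=\nu n^2/6$. The output of epoch $n$ therefore has mean-square error at most
\[
e^{O(\sqrt n)}\big(e^{-\nu n^2/12}+n^24^m2^{-n}\big)=2^{-n}e^{O(\sqrt n)} .
\]
These bounds are summable, which gives almost sure convergence. After $k$ samples, the last completed epoch has $n=\log_2k+O(1)$, which gives the rate and the memory bound. \qed

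\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Choose $\pi\in\Theta_X$ and a real vector $v\ne0$ with $A_\pi v=-\eta_\star v$. Take the reward and the solution $\theta^\circ\in\operatorname{int}K_\pi$ from Lemma~\ref{lem:fail}, and put $z^\circ=(\theta^\circ,\dots,\theta^\circ)$. On a small open ball $\mathcal U$ around $z^\circ$, the policy $\pi$ is greedy, so
\[
H(z,\xi)=H(z^\circ,\xi)+J(\xi)(z-z^\circ)
\]
for some matrices $J(\xi)$. Let $J$ be their stationary mean, and write $J_k=J(\xi_{k+1})$.

\emph{Step 1: $J$ has a positive eigenvalue.} For $\omega\ge0$, let $\ell_j(\omega)=\prod_{i=1}^j\varepsilon_i/(\omega+\varepsilon_i)$. By (\ref{eq:ode}), the vector $u=(v,\ell_1(\omega)v,\dots,\ell_m(\omega)v)$ satisfies $Ju=\omega u$ provided that
\[
\omega+g_0\Big(1-\frac1m\sum_{j=1}^m\ell_j(\omega)\Big)=\eta_\star-\eta ,
\]
where the term with $g_0$ is absent if $m=0$. The left side is continuous, vanishes at $\omega=0$, and tends to infinity. So there is a solution $\omega>0$.

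Choose $\sigma\in(0,\omega)$ that is not the real part of an eigenvalue of $J$. For any real matrix $N$ with no eigenvalue on the imaginary axis, there is a real symmetric $Y$ with $N^\top Y+YN\succ0$ \citep{ostrowski}. Taking $N=J-\sigma I$, we obtain
\begin{equation}\label{eq:inertia}
J^\top Y+YJ\succ2\sigma Y .
\end{equation}
Evaluating (\ref{eq:inertia}) at $u$ shows that $u^\top Yu>0$.

\emph{Step 2: nearby orbits separate.} Decompose $J_k-J$ as in (\ref{eq:poisson}), into a bounded martingale difference and a telescoping term. Martingale convergence and summation by parts show that $\sum_k\alpha_k(J_k-J)$ converges almost surely. Fix a sample path on which it converges, and let $E_k=\sum_{i\ge k}\alpha_i(J_i-J)$, so that $E_k\to0$.

Consider two orbits driven by this path that stay in $\mathcal U$ from time $n$ on. Their difference satisfies $\Delta_{k+1}=(I+\alpha_kJ_k)\Delta_k$. For large $k$, the vector $\psi_k=(I+E_k)\Delta_k$ then satisfies
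\[
\psi_{k+1}=(I+\alpha_k\tilde J_k)\psi_k,\qquad\tilde J_k=(J+E_{k+1}J_k)(I+E_k)^{-1}\to J .
\]
By (\ref{eq:inertia}) and $\alpha_k\to0$, there is $n_0$, depending only on the sample path, such that for $k\ge n\ge n_0$ the matrix $I+E_k$ is invertible and
\[
\psi_{k+1}^\top Y\psi_{k+1}\ge(1+2\sigma\alpha_k)\,\psi_k^\top Y\psi_k .
\]
The sequence $\psi_k$ is bounded and $\sum\alpha_k=\infty$, so necessarily $\psi_n^\top Y\psi_n\le0$.

\emph{Step 3: the convergent initial points form a null set.} For $n\ge n_0$, let $Z_n$ be the Borel set of points whose orbit, started at time $n$, never leaves $\mathcal U$. By Step 2 and $u^\top Yu>0$, each line parallel to $(I+E_n)^{-1}u$ meets $Z_n$ in at most one point. Hence $Z_n$ is Lebesgue-null.

Since $\alpha_kL_H<1$, each update map $z\mapsto z+\alpha_kH(z,\xi)$ is a bijection with Lipschitz inverse. So the set of initial points $z_0$ with $z_n\in Z_n$ for some $n\ge n_0$ is null as well. If $\theta_k\to\theta^\circ$, then each moving average in turn converges to $\theta^\circ$, so $z_k\to z^\circ$ and $z_n\in Z_n$ for all large $n$.

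Thus, for almost every sample path, the set of $z_0$ for which $\theta_k\to\theta^\circ$ is null. Fubini's theorem completes the proof. \qed

\end{document}
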